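# The Nash equilibria of a spin glass model of generative adversarial networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baskerville, Keating, Mezzadri and Najnudel modelled a generative adversarial network (GAN) by two interacting spin glasses and counted its critical points. We treat the model as a game and find its Nash equilibria when both networks have depth at least five. In every equilibrium, each player randomises over finitely many nearly orthogonal weight vectors. Their number $K$ is asymptotic to an explicit constant times the product of the two network sizes, and their probabilities follow the profile $K^{-1}\log(K/i)$. We also locate the discriminator's weight vectors and compute both equilibrium losses.

## 1 Introduction

Spherical spin glasses have served as stand-ins for neural network losses since [Cho+15], which drew on the count of critical points in [ABČ13]. It is now known that this count concentrates at low energies [Sub17] and that the deepest critical values converge to a Poisson process [SZ17]. Baskerville, Keating, Mezzadri and Najnudel [Bas+21] carried the analogy over to GANs [Goo+14]. In their model a discriminator with $N_D$ weights and depth $p$ is coupled, with strength $\sigma$, to a generator with $N_G$ weights and depth $q$. They studied the mean number of points at which both losses are stationary.

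A GAN is designed to reach a Nash equilibrium, and a count of stationary points does not say what that equilibrium is. GANs need not have equilibria in pure strategies [FO20], and training is observed to stop at points which are not even local equilibria [Ber+19]. Equilibria in mixed strategies do exist, and [Aro+17] approximates them by finite mixtures of networks. For polynomial losses in dimension of order $N$, the classical theory [DKS50] provides an exact equilibrium with $O(N^{\min(p,q)})$ atoms. Sharp results are available for matrix games with independent entries, where each player uses about half of the available strategies [BE98, CM26, Zho26], and [IH24] treats other min-max problems by the replica method. We know of no previous description, rigorous or heuristic, of the mixed equilibria of a spin glass game.

We ask how many networks an equilibrium of this model contains, which ones, and with what probabilities. Theorem 5.4 gives the answer for all $p,q\ge5$ and $\sigma>0$. The two players use asymptotically

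$$K_D=\tfrac12\sigma^2c_p^2E_q^2\,N_DN_G,\qquad K_G=\tfrac12\sigma^2c_pc_qE_pE_q\,N_DN_G \tag{1}$$

networks, where $E_p$ is the ground state energy of the $p$-spin model and $c_p$ is the slope of its complexity there. The discriminator plays close to the $i$-th deepest local minimum of its loss on real data with probability about $K_D^{-1}\log(K_D/i)$. The order $N^2$ does not depend on the depths and has a simple explanation. Spreading over $K$ minima costs the discriminator about $(\log K)/\sqrt N$, and it limits the generator's gain to about $\sigma\sqrt{N/K}$.

Our proof starts from the moment estimates of [Sub17, SZ17], to which we add a bound on the overlaps of minima at every scale. We then construct a dual certificate, in the spirit of [CF14], which flattens order $N^2$ minima at once. The players are decoupled by Gordon's inequality [Gor88, TOH14]. The idea of applying it also to a dual variable, in order to count a support exactly, comes from work on the Lasso [MM21]. The generator's strategy is determined only at order $N^{-3/2}$ in a payoff of order $N^{1/2}$, and we reach this precision by expanding around a random centre.

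Section 2 sets up the game. Section 3 describes the deepest minima of one spin glass, and Section 4 studies mixtures of them. Section 5 proves the main theorem, Section 6 draws consequences, and Section 7 concludes.

## 2 The interacting spin glass model as a game

For a tensor $T$ of order $p$, write $T(x)=\langle T,x^{\otimes p}\rangle$ and let $\|T\|$ be its Euclidean norm. Let $\max T$ and $\|T\|_\infty\le\|T\|$ be the maxima of $T(x)$ and $|T(x)|$ on the unit sphere. By polarisation, the first three derivatives of $T(x)$ on the sphere are bounded by $C_p\|T\|_\infty$. An array is *standard* if its entries are i.i.d. $\mathcal N(0,1)$.

Fix $\sigma>0$ and $\kappa\in(0,1)$, and put $N_D=[\kappa N]$ and $N_G=[\kappa'N]$, where $\kappa'=1-\kappa$. The discriminator chooses a unit vector $x\in\mathbb R^{N_D}$ and the generator a unit vector $y\in\mathbb R^{N_G}$. Let $X$ be a standard tensor of order $p$, and let $Z$ be an independent standard $N_D^p\times N_G^q$ matrix. The model of [Bas+21, (2)–(6)], in which $\sigma$ is called $\sigma_z$, is

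$$\ell^{(D)}=-X(x),\qquad \ell^{(G)}=\langle x^{\otimes p},Zy^{\otimes q}\rangle,\qquad L^{(D)}=\ell^{(D)}-\sigma\ell^{(G)},\qquad L^{(G)}=\sigma\ell^{(G)}.$$

We have changed the sign of $X$, so minima of $\ell^{(D)}$ are maxima of $X$. Note that $\ell^{(G)}$ has covariance $(x\cdot x')^p(y\cdot y')^q$. The Kac–Rice calculation of [Bas+21] uses $(x\cdot x'+y\cdot y')^{p+q}$ instead, which is the covariance of a different field. Our results concern the model as defined. When $p$ is even we identify $x$ with $-x$, and likewise for $q$ and $y$.

Mixed strategies are probability measures $\nu$ and $\mu$ on the two spheres. They form a *Nash equilibrium* if neither player can lower its expected loss by changing its own measure. The losses depend only on

$$W_\nu=\int x^{\otimes p}\,d\nu,\qquad M_\mu=\int y^{\otimes q}\,d\mu,$$

which range over compact convex sets $\mathcal W$ and $\mathcal M$. Since $L^{(D)}+L^{(G)}$ does not depend on $y$, the equilibria are the saddle points of $\langle X,W\rangle+\sigma\langle W,ZM\rangle$, maximised in $W$ and minimised in $M$. By the minimax theorem they exist and have a common value $V$. In an equilibrium, $\nu$ and $\mu$ are supported on the maximisers of

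$$U_D=X+\sigma ZM_\mu\qquad\text{and}\qquad U_G=-Z^TW_\nu$$

respectively, and

$$V=\max U_D=\langle X,W_\nu\rangle-\sigma\max U_G. \tag{2}$$

Let $\gamma=\sqrt{p/(p-1)}$ and $E_\infty(p)=2/\gamma$. For $E>E_\infty(p)$, the complexity of [ABČ13] is

$$\Theta_p(-E)=\frac{1+\log(p-1)-E^2}{2}+\int_{-2}^2\log(\gamma E-\lambda)\frac{\sqrt{4-\lambda^2}}{2\pi}\,d\lambda .$$

The constants in (1) are defined by $\Theta_p(-E_p)=0$ and $c_p=\Theta_p'(-E_p)>0$.

Throughout, "w.h.p." means with probability tending to one, and $o(1)$ denotes a quantity tending to zero in probability. When $o(1)$ occurs in a hypothesis it is a given null sequence, and the conclusion is uniform over all objects satisfying that hypothesis. Constants $C$ do not depend on the dimension.

## 3 Kac–Rice estimates for the deepest minima

In this section and the next, $X$ is a standard tensor of order $p\ge5$ on $\mathbb R^n$. Its Hessian on the sphere is

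$$\nabla^2X(x)=\sqrt{p(p-1)}\,\big(\Gamma_x-\gamma X(x)I\big), \tag{3}$$

where $\Gamma_x$ is the restriction of the Euclidean Hessian to $x^\perp$, divided by $\sqrt{p(p-1)}$. It is a GOE matrix with off-diagonal variance one, independent of the value and gradient at $x$ [ABČ13]. We use the following known facts.

**Theorem 3.1** ([SZ17], building on [ABČ13, Sub17]). *There is an explicit constant $k_p$ with the following property. Put*

$$\beta=c_p\sqrt n,\qquad u_0=E_p\sqrt n-\frac{\frac12\log n-k_p}{\beta},\qquad d(x)=\beta\big(u_0-X(x)\big),$$

*and call $d(x)$ the excess of $x$.*

*(a) The sequence $\min d$ is tight.*

*(b) The excesses of the critical points have intensity $(1+o(1))e^t$, uniformly for $|t|\le\log^2n$. The number in a subinterval of this window, divided by its mean, tends to one in probability if the mean diverges.*

*(c) For each $\epsilon>0$ there is $\eta>0$ such that w.h.p. any two distinct critical points with $|d|\le\eta n$ satisfy $|x\cdot x'|<\epsilon$.*

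*(d) There are $b\in(2,\gamma E_p)$ and $\eta>0$ such that w.h.p. every critical point with $|d|\le\eta n$ has $\Gamma_x\preceq b\sqrt n$.*

In [SZ17], part (a) is Corollary 2, part (b) is Propositions 3 and 4, and part (c) is the negativity of the exponent in (5.2). Part (d) is Lemma 6 inserted in the Kac–Rice formula (4.1), together with $\Theta_p(-E_p)=0$.

We need a quantitative form of (c). List the critical points with $d\le\eta n$ as $x_1,x_2,\dots$, with excesses $d_1\le d_2\le\cdots$. Let $B_i$ be the cap of radius $\rho$ about $x_i$, which we call a *well*.

**Lemma 3.2.** *There are $C,\eta,\rho>0$ such that the following hold w.h.p.*

*(a) The wells are disjoint and cover $\{d\le\eta n\}$. On $B_i$ we have $\nabla^2X\preceq-\sqrt n/C$ and $d(x)\ge d_i+n\operatorname{dist}(x,x_i)^2/C$.*

*(b) For all $t\in[\log n,\eta n]$, any two points $z,z'$ of excess at most $t$ in different wells satisfy $|z\cdot z'|\le C\sqrt{t/n}$.*

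*Proof.* We work on the event that $\|X\|_\infty\le C\sqrt n$, that $d_1\ge-\log n$, and that Theorem 3.1(c,d) hold, with a small $\epsilon\le1/2$ chosen below.

For small $\eta$, (3) gives $\nabla^2X(x_i)\preceq-\sqrt n/C$. Third derivatives are $O(\sqrt n)$, so this persists, with a larger $C$, on caps of a radius $\rho\le\pi/8$ independent of $\eta$. The quadratic bound follows, and disjointness follows from Theorem 3.1(c). If $d(x)\le\eta n$, the highest point of the component of $\{d\le d(x)\}$ containing $x$ is some $x_i$. On $\partial B_i$ we have $d\ge n\rho^2/C-\log n>\eta n$ for small $\eta$, so the component lies in $B_i$. This proves (a).

By (a), a point of $B_i$ with excess at most $t$ is within $C\sqrt{t/n}$ of $x_i$, and $d_i\le t$. It therefore suffices to prove (b) for critical points. Call $x$ *regular* if $-C\sqrt n\preceq\Gamma_x\preceq b\sqrt n$. On our event all the $x_i$ are regular. We bound the Kac–Rice intensity of pairs of regular critical points $x,x'$ with $|x\cdot x'|=\theta\le\epsilon$ and values $u,u'$ within $t/\beta$ of $u_0$.

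By Euler's identity, the value and spherical gradient at a point are, up to a constant factor, the components of the Euclidean gradient. The Euclidean gradients at $x$ and $x'$ have cross-covariance

$$p(x\cdot x')^{p-1}I+p(p-1)(x\cdot x')^{p-2}x'x^T,$$

whose norm is $O(\theta^3)$. Since $u^2+u'^2=O(n)$, the joint density of the values and spherical gradients at $(u,0,u',0)$ is at most $e^{Cn\theta^3}$ times the product of the marginal densities. It is thus at most $e^{Cn\theta^3+Ct}\varphi(u_0,0)^2$, where $\varphi$ is the one-point density.

For the determinants, put $f(\lambda)=\log(\gamma u_0-\min(\lambda,b\sqrt n))$. This function is positive, nonincreasing and $Cn^{-1/2}$-Lipschitz. Let $\hat\Gamma_x$ be the compression of $\Gamma_x$ to $H=\{x,x'\}^\perp$. Interlacing gives $\operatorname{Tr}f(\hat\Gamma_x)\le\operatorname{Tr}f(\Gamma_x)$ and, at a regular point,

$$|\det(\gamma u-\Gamma_x)|\le e^{Ct}e^{\operatorname{Tr}f(\Gamma_x)}\le C\sqrt n\,e^{Ct}e^{\operatorname{Tr}f(\hat\Gamma_x)}.$$

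In a basis adapted to $H$, the matrices $\hat\Gamma_x,\hat\Gamma_{x'}$ involve entries of $X$ with exactly two indices in $H$. The values and gradients involve entries with at most one. The two matrices are therefore unaffected by the conditioning.

By the Hoffman–Wielandt inequality, $\operatorname{Tr}f(\Gamma_x)$ is $O(1)$-Lipschitz in the entries. Cauchy–Schwarz and Gaussian concentration give

$$\mathbb E\,e^{\operatorname{Tr}f(\hat\Gamma_x)+\operatorname{Tr}f(\hat\Gamma_{x'})}\le Ce^{2\mathbb E\operatorname{Tr}f(\Gamma_x)}\le C\big(\mathbb E|\det(\gamma u_0-\Gamma_x)|\big)^2 .$$

The last step holds because, with probability at least $1/2$, we have $\Gamma_x\preceq b\sqrt n$ and the trace is within $C$ of its mean.

The pair intensity is thus at most $n^Ce^{Ct+Cn\theta^3}$ times the square of the one-point intensity at value $u_0$. The integral of the latter over the sphere is $O(\sqrt n)$, by Theorem 3.1(b). Hence the mean number of such pairs with $\theta\in[\theta_0,\epsilon]$ is at most

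$$n^Ce^{Ct}\int_{\theta_0}^\epsilon(1-\theta^2)^{(n-3)/2}e^{Cn\theta^3}d\theta\le n^Ce^{Ct-n\theta_0^2/4},$$

provided $\epsilon$ is small. This is at most $e^{-t}$ when $\theta_0=C'\sqrt{t/n}$ with $C'$ large. A union bound over dyadic $t\ge\log n$, with $\eta$ halved, completes the proof. ∎

From now on $K=K_n$ is deterministic and $K/n^2$ has a positive finite limit. Put

$$a_i=(\log K-d_i)_+,\qquad \pi_i(K)=K^{-1}\big(\log(K/i)\big)_+ .$$

**Lemma 3.3.** *For fixed $t\in\mathbb R$ we have $\#\{i:d_i\le\log K+t\}=(e^t+o(1))K$. Moreover*

$$\sum_i|a_i/K-\pi_i(K)|=o(1),\qquad\sum_ia_i=(1+o(1))K,\qquad\sum_ia_i^2=(2+o(1))K .$$

*Proof.* The first claim follows from Theorem 3.1(a,b). It implies that $d_i=\log i+o(1)$, uniformly for $\epsilon K\le i\le2K$. For $i<\epsilon K$ use $a_i^2\le T^2+a_i^2\mathbf 1\{a_i>T\}$. On the event $d_1\ge-\log n$, the sum of the last terms has mean at most $2K\int_T^\infty t^2e^{-t}dt$. Letting $\epsilon\to0$ and then $T\to\infty$ gives $\sum_i(a_i-K\pi_i(K))^2=o(K)$. The claims follow from Cauchy–Schwarz and $\int_0^1\log^k(1/x)\,dx=k!$. ∎

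## 4 Mixed strategies on a single spin glass

We associate with $K$ the numbers

$$s=\sqrt{2/K},\qquad u=u_0-\frac{\log K}{\beta},\qquad r=\frac{2}{\beta s}. \tag{4}$$

Let $I=\{i:a_i>0\}$, let $A_i$ be the cap of radius $n^{-1/3}$ about $x_i$, and let $\Lambda=n^{1/10}$.

For $i\ne j$ in $I$, Lemma 3.2 gives $|x_i\cdot x_j|\le C\sqrt{\log n/n}$. Since $|I|=O(n^2)$ and $p\ge5$, Gershgorin's theorem shows that the Gram matrix of $(x_i^{\otimes p})_{i\in I}$ is within $o(1)$ of the identity in operator norm. We need a version of these tensors which is also controlled on the whole sphere.

**Lemma 4.1.** *W.h.p. there are tensors $(T_i)_{i\in I}$, with Gram matrix within $o(1)$ of the identity in operator norm, such that*

$$\sum_{i\in I}|T_i(x)|\le\Lambda\ \text{ for all }x,\qquad\sum_{i\in I}|T_i(x)-\mathbf 1_{A_i}(x)|\le n^{-1/30}\ \text{ if }d(x)\le\Lambda^2. \tag{5}$$

*Proof.* Let $v_i=x_i^{\otimes2}$ and $\Sigma=\sum_{i\in I}v_iv_i^T$. Let $P$ be the spectral projection of $\Sigma$ on $[0,\Lambda]$, and set

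$$T_i=Pv_i\otimes Pv_i\otimes x_i^{\otimes(p-4)},\qquad\text{so that}\qquad T_i(x)=\langle v_i,Px^{\otimes2}\rangle^2(x_i\cdot x)^{p-4}.$$

By the choice of $P$ we have $\sum_i\langle v_i,Px^{\otimes2}\rangle^2\le\Lambda$, which gives the first bound. Also

$$\|v_j-Pv_j\|^2\le\Lambda^{-1}\langle v_j,\Sigma v_j\rangle=\Lambda^{-1}\sum_{i\in I}(x_i\cdot x_j)^4\le C\Lambda^{-1}\log^2n,$$

so $\|T_j-x_j^{\otimes p}\|\le C\Lambda^{-1/2}\log n$.

Now let $d(x)\le\Lambda^2$. By Lemma 3.2(a), $x$ is within $C\Lambda/\sqrt n$ of some $x_j$, so $x\in A_j$. By Lemma 3.2(b) and $p-4\ge1$, the terms with $i\ne j$ in (5) sum to at most $C\Lambda^2/\sqrt n$. If $j\in I$, then $|T_j(x)-1|\le C\Lambda^{-1/2}\log n+C\Lambda^2/n$. This gives the second bound.

Finally $\langle T_i,T_j\rangle=T_i(x_j)$, so the claim about the Gram matrix follows from (5) and Gershgorin's theorem. ∎

Our certificate is $Y=\sum_{i\in I}a_iT_i$. Since $\max_ia_i=O(\log n)$, it satisfies

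$$\|Y\|^2=(2+o(1))K,\qquad\|Y\|_\infty\le C\Lambda\log n,\qquad Y(x)=a_j+o(1)\ \text{ on }B_j\cap\{d\le\Lambda^2\}. \tag{6}$$

Define $\mathcal E_X(s')=\max\{\langle X,W\rangle:W\in\mathcal W,\ \|W\|\le s'\}$, with $\max\emptyset=-\infty$. This function is concave and nondecreasing.

**Lemma 4.2.** *Locally uniformly in $\tau>0$,*

$$\beta\big(\mathcal E_X(\tau s)-u\big)=2+2\log\tau+o(1). \tag{7}$$

*If $\|W_\nu\|\le(1+o(1))s$ and $\beta(\langle X,W_\nu\rangle-u)\ge2-o(1)$, then*

$$\sum_{i\le K}|\nu(A_i)-\pi_i(K)|=o(1). \tag{8}$$

*Proof.* We have $\beta(X(x)-u)=\log K-d(x)$, which is at most $a_j$ on $B_j$. By (6), on the whole sphere,

$$\beta(X(x)-u)\le Y(x)+o(1)-\tfrac12\Lambda^2\mathbf 1\{d(x)>\Lambda^2\}.$$

Put $m_i=\langle T_i,W_\nu\rangle$, so that $\|m\|_2\le(1+o(1))\|W_\nu\|$. Integrating against $\nu$ gives

$$\beta(\langle X,W_\nu\rangle-u)\le\langle a,m\rangle+o(1)-\tfrac12\Lambda^2\nu(d>\Lambda^2). \tag{9}$$

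If $\|W_\nu\|\le(1+o(1))s$, then $\langle a,m\rangle\le2+o(1)$ by Cauchy–Schwarz. This is the upper bound in (7) for $\tau=1$.

The probability measure proportional to $\sum_ia_i\delta_{x_i}$ has $\|W_\nu\|=(1+o(1))s$, and makes the left side of (9) equal to $2+o(1)$. Using it with $(1+\epsilon)K$ in place of $K$ gives the lower bound. Replacing $K$ by $K/\tau^2$ gives (7) for each $\tau$, and monotonicity gives local uniformity.

Under the hypotheses of (8), inequality (9) forces $\nu(d>\Lambda^2)=o(\Lambda^{-2})$ and $\langle a,m\rangle=2+o(1)$. Therefore

$$\|m-a/K\|_2^2\le(2-4+2+o(1))/K,$$

and so $\|m-a/K\|_1=o(1)$. By (5),

$$\sum_{i\in I}|m_i-\nu(A_i)|\le n^{-1/30}+(\Lambda+1)\,\nu(d>\Lambda^2)=o(1).$$

By Lemma 3.3 the caps $A_i$ with $i\in I$ thus carry mass $1-o(1)$, and (8) follows. ∎

We shall use this in a penalised form. Let

$$\Phi(T,r')=\max_{W\in\mathcal W}\{\langle T,W\rangle-r'\|W\|\},$$

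which is jointly convex and is nonincreasing in $r'$.

**Lemma 4.3.** *Let $r'=(1+o(1))r$. Then $\Phi(X,r')=u+o(1/\beta)$. Any $\nu$ with $\langle X,W_\nu\rangle-r'\|W_\nu\|\ge u-o(1/\beta)$ satisfies (8), together with*

$$\|W_\nu\|=(1+o(1))s,\qquad\langle X,W_\nu\rangle=u+(2+o(1))/\beta. \tag{10}$$

*Proof.* By (7), the concave functions $\beta(\mathcal E_X(\tau s)-r'\tau s-u)$ converge to $2+2\log\tau-2\tau$. The limit has its unique maximum, zero, at $\tau=1$. By concavity their maxima tend to zero and their near-maximisers tend to one. This gives the value and (10), and then Lemma 4.2 gives (8). ∎

Lemma 4.2 does not exclude a large number of atoms of very small mass. The next lemma will do so.

**Lemma 4.4.** *Suppose that the tensors $U,R$ satisfy*

$$\max U+s\|U-X\|\le u+(2+o(1))/\beta,\qquad\|R\|_\infty=o(1/\beta).$$

*Then $U+R$ has at most $(1+o(1))K$ maximisers, and any two of them have overlap $o(1)$.*

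*Proof.* Put $S=\beta(X-U)$. Since $\max U\ge\langle U,W\rangle$ for all $W\in\mathcal W$, (7) gives

$$\beta(\max U-u)+\tau s\|S\|\ge2+2\log\tau-o(1)$$

for each $\tau>0$. Subtracting the hypothesis gives $(\tau-1)s\|S\|\ge2\log\tau-o(1)$. Letting $\tau\to1$ from both sides, we find

$$\|S\|^2=(2+o(1))K,\qquad\beta(\max U-u)=o(1).$$

In particular $S(x_i)\ge a_i-o(1)$ for $i\in I$. The tensor $Y_0=\sum_ia_ix_i^{\otimes p}$ has $\|Y_0\|^2=(2+o(1))K$ and $\langle S,Y_0\rangle\ge(2-o(1))K$, so $\|S-Y_0\|^2=o(K)$. By (6) the same argument applies with $Y$ in place of $S$. Hence $\Delta=Y-S$ satisfies $\|\Delta\|=o(n)$.

It follows that

$$\|U+R-X\|_\infty\le(\|Y\|_\infty+\|\Delta\|)/\beta+\|R\|_\infty=o(\sqrt n).$$

Every maximiser of $U+R$ therefore has excess $o(n)$. By polarisation and Lemma 3.2(a), $U+R$ is strictly concave along geodesics in each well. The maximisers thus lie in distinct wells, and Lemma 3.2(b) gives the claim about overlaps.

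Fix $\epsilon>0$. By Lemma 3.3, at most $(e^\epsilon+o(1))K$ maximisers have excess at most $\log K+\epsilon$. Any other maximiser $z$ has $\beta(U(z)-u)=o(1)$, so (6) gives

$$\Delta(z)=d(z)-\log K+Y(z)+o(1)\ge\tfrac12\big(d(z)-\log K\big).$$

Suppose that $k$ of these have excess at most $t$ and satisfy $\Delta(z)\ge\alpha>0$. Pairing $\Delta$ with the sum of their tensors $z^{\otimes p}$, and using Lemma 3.2(b), we obtain

$$k\alpha^2\le\|\Delta\|^2\big(1+Ck(t/n)^{5/2}\big)=\|\Delta\|^2+k\cdot o\big(t^{5/2}n^{-1/2}\big).$$

Apply this first to excesses up to $t=2\log K$, with $\alpha=\epsilon/2$. Then apply it to excesses in $(t/2,t]$ for $t=2^j\log K\le\eta n$, $j\ge2$, with $\alpha=t/8$. In every case the last term is at most $k\alpha^2/2$, so $k\le2\|\Delta\|^2/\alpha^2$. These bounds sum to $o(n^2)=o(K)$. Letting $\epsilon\to0$ finishes the proof. ∎

## 5 The asymptotic equilibrium

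To return to the game we use the following comparison theorem.

**Theorem 5.1** ([Gor88]; [TOH14, Theorem II.1(i)]). *Let $Z\in\mathbb R^{l\times k}$, $g\in\mathbb R^k$ and $h\in\mathbb R^l$ be independent and standard. Let $\xi$ and $w$ range over compact subsets of $\mathbb R^k$ and $\mathbb R^l$, and let $f(\xi,w)$ be continuous. Then for every $c\in\mathbb R$,*

$$\mathbb P\Big(\min_\xi\max_w\{\langle w,Z\xi\rangle+f\}<c\Big)\le2\,\mathbb P\Big(\min_\xi\max_w\{\|\xi\|\langle h,w\rangle-\|w\|\langle g,\xi\rangle+f\}\le c\Big).$$

**Lemma 5.2.** *If $\mathcal A\subset\mathbb R^k\times\mathbb R^l$ is a countable union of compact sets, then*

$$\mathbb P\big(\exists\,\xi:(\xi,Z\xi)\in\mathcal A\big)\le2\,\mathbb P\big(\exists\,(\xi,\zeta)\in\mathcal A:\big\|\zeta-\|\xi\|h\big\|\le\langle g,\xi\rangle\big).$$

*Proof.* By monotone convergence we may take $\mathcal A$ compact. Apply Theorem 5.1 in $\mathbb R^{k+l}$ to the vectors $(\xi,\epsilon\zeta)$ with $(\xi,\zeta)\in\mathcal A$, taking $\|w\|\le1$ and $f=-\langle w,\zeta\rangle$. Letting $\epsilon\downarrow0$ gives

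$$\mathbb P\Big(\min_{\mathcal A}\|Z\xi-\zeta\|<c\Big)\le2\,\mathbb P\Big(\min_{\mathcal A}\big(\big\|\zeta-\|\xi\|h\big\|-\langle g,\xi\rangle\big)_+\le c\Big).$$

Now let $c\downarrow0$. ∎

From here on, $h$ is a standard tensor of order $p$ on $\mathbb R^{N_D}$ and $g$ is a standard tensor of order $q$ on $\mathbb R^{N_G}$, with $X,g,h$ independent. Subscripts $D$ and $G$ refer to the quantities of Sections 3 and 4 for $(p,N_D,K_D)$ and $(q,N_G,K_G)$. The values (1) are chosen so that

$$r_D=\sigma E_q\sqrt{N_G},\qquad\omega:=\frac{\sigma s_D}{\beta_G}=\tfrac12\sigma^2s_G^2E_p\sqrt{N_D}. \tag{11}$$

Note that $\omega$ is of order $N^{-3/2}$. Put $\bar u=u_G+2/\beta_G$ and $\Phi_*=\Phi(X,\sigma\bar u)$. The random variable $\Phi_*$ depends only on $X$, and $\Phi_*=u_D+o(1/\beta_D)$ by Lemma 4.3.

**Lemma 5.3.** *Locally uniformly in $(\tau,t)\in\mathbb R^2$,*

$$\psi(\tau,t):=\frac{\Phi\big(X+\tau\sigma s_Gh,\ \sigma\bar u+\sigma t/\beta_G\big)-\Phi_*}{\omega}=\tau^2-t+o(1).$$

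*Proof.* Since $\psi$ is convex, pointwise convergence in probability suffices. As in [SZ17], we regard the perturbed tensor as a rescaled standard one. Put $\alpha=\tau\sigma s_G=O(1/N)$ and $\lambda=\sqrt{1+\alpha^2}$, and write $X+\alpha h=\lambda X'$, so that $X'$ is standard. Let $r_0=\sigma\bar u$ and $r_1=r_0+\sigma t/\beta_G$.

The difference $\Phi(\lambda X',r_1)-\Phi(X',r_0)$ lies between the values of

$$(\lambda-1)\langle X',W\rangle-(r_1-r_0)\|W\|$$

at maximisers of the two problems. Since $\Phi(\lambda X',r_1)=\lambda\Phi(X',r_1/\lambda)$, Lemma 4.3 applies to both maximisers. By (10) and (11), both values equal $\omega(\tau^2-t+o(1))$.

It remains to show that $\Phi(X',r_0)-\Phi_*=o(\omega)$, for which we use the rotation argument of [Pis86]. The path $X\cos\theta+h\sin\theta$ reaches $X'$ at $\theta=\arctan\alpha$, and its position and velocity are independent standard tensors. The function $\Phi(\cdot,r_0)$ is convex and $1$-Lipschitz, and its gradient is almost everywhere the maximiser $W_*$. Therefore

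$$\mathbb E|\Phi(X',r_0)-\Phi_*|\le|\alpha|\,\mathbb E\|W_*\|\le\frac{|\alpha|}{r_0}\,\mathbb E(\max X-\Phi_*).$$

The variable $\max X-\Phi_*$ tends to zero in probability. It is $2$-Lipschitz in $X$, so its variance is at most $4$. It is therefore bounded in $L^2$, and its mean tends to zero. Since $|\alpha|/r_0=O(N^{-3/2})$, the proof is complete. ∎

We can now prove the main result. Recall that $A_i$ is the cap of radius $N_D^{-1/3}$ about the $i$-th deepest local minimum of $\ell^{(D)}$.

**Theorem 5.4.** *Fix $p,q\ge5$, $\sigma>0$ and $\kappa\in(0,1)$, and define $K_D,K_G$ by (1). As $N\to\infty$, the following hold uniformly over all Nash equilibria $(\nu,\mu)$.*

*(i) W.h.p. both supports are finite, and*

$$|\operatorname{supp}\nu|=(1+o(1))K_D,\qquad|\operatorname{supp}\mu|=(1+o(1))K_G .$$

*Distinct atoms of either strategy have overlap $o(1)$.*

*(ii) Let $\nu_1\ge\nu_2\ge\cdots$ and $\mu_1\ge\mu_2\ge\cdots$ be the masses of the atoms, continued by zeros. Then*

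$$\sum_i|\nu_i-\pi_i(K_D)|+\sum_i|\mu_i-\pi_i(K_G)|+\sum_{i\le K_D}|\nu(A_i)-\pi_i(K_D)|=o(1).$$

*(iii) We have $\|W_\nu\|^2=(2+o(1))/K_D$ and $\|M_\mu\|^2=(2+o(1))/K_G$.*

*(iv) The losses, averaged over $\nu\otimes\mu$, are*

$$L^{(D)}=-E_p\sqrt{N_D}+\frac{\log K_D+\frac12\log N_D-k_p+o(1)}{c_p\sqrt{N_D}},\qquad L^{(G)}=-\frac{2+o(1)}{c_p\sqrt{N_D}} .$$

*Proof.* A *$D$-pair* $(W,U)$ consists of $W\in\mathcal W$ and a tensor $U$ of order $q$, and its payoff is $\langle X,W\rangle-\sigma\max U$. A *$G$-pair* $(M,U)$ consists of $M\in\mathcal M$ and a tensor $U$ of order $p$, and its payoff is $\max U$. By (2), every equilibrium gives pairs $(W_\nu,U_G)$ and $(M_\mu,U_D)$ with payoff $V$. Call pairs of the two kinds *admissible* if, respectively,

$$\big\|U-\|W\|g\big\|\le\langle h,W\rangle,\qquad\big\|U-X-\sigma\|M\|h\big\|\le\sigma\langle g,M\rangle. \tag{12}$$

Lemma 5.2, applied to $-Z^T$ and to $Z$ conditionally on $X$, gives the following principle.

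> (∗) Let a set of pairs be determined by $X$ and be a countable union of compact sets. If w.h.p. it contains no admissible pair, then w.h.p. it contains no pair arising from an equilibrium.

*Step 1: the value.* Let $(W,U)$ be an admissible $D$-pair. If $W=0$ then $U=0$ and the payoff is zero, which is far below $\Phi_*$. Otherwise put $\tilde U=U/\|W\|$ and

$$t=\beta_G\big(\max\tilde U+s_G\|\tilde U-g\|-\bar u\big).$$

By (7), $t\ge\beta_G(\mathcal E_g(s_G)-\bar u)=o(1)$. By (12),

$$\langle X,W\rangle-\sigma\max U\le\langle X+\sigma s_Gh,W\rangle-\sigma(\bar u+t/\beta_G)\|W\|\le\Phi_*+\omega\psi(1,t). \tag{13}$$

As $\psi$ is nonincreasing in $t$, Lemma 5.3 bounds the payoff by $\Phi_*+(1+o(1))\omega$.

Now let $(M,U)$ be an admissible $G$-pair, and put $\tau=\|M\|/s_G$ and $t'=\beta_G(\langle g,M\rangle-\bar u)$. Then $t'\le\chi(\tau)$, where $\chi(\tau)=\beta_G(\mathcal E_g(\tau s_G)-\bar u)$. Since $\max U=\max_{W\in\mathcal W}\langle U,W\rangle$, (12) gives

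$$\max U\ge\Phi_*+\omega\psi(\tau,t')\ge\Phi_*+\omega\psi(\tau,\chi(\tau)). \tag{14}$$

The function $\psi(\tau,\chi(\tau))$ is convex, because $\chi$ is concave and $\psi$ is convex and nonincreasing in its second argument. By (7) and Lemma 5.3 it converges to $\tau^2-2\log\tau$, whose unique minimum is $1$, at $\tau=1$. So the payoff is at least $\Phi_*+(1-o(1))\omega$.

Applying (∗) to both bounds, we find a deterministic sequence $\delta_N\to0$ such that w.h.p.

$$|V-\Phi_*-\omega|\le\delta_N\omega. \tag{15}$$

Call a pair *tight* if its payoff lies in this window.

*Step 2: tight admissible $D$-pairs.* For these, (13) forces $t=o(1)$. Lemma 4.4, applied to $g$ and $\tilde U$, gives:

(P1) $U$ has at most $(1+o(1))K_G$ maximisers, and their overlaps are $o(1)$.

Next choose $\tau_N\to0$ so slowly that $\mathcal E_g(\tau_Ns_G)=(1+o(1))E_q\sqrt{N_G}$, which is possible by (7). Pair $U$ with a maximiser for $\mathcal E_g(\tau_Ns_G)$ and use (12). This gives

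$$\langle X,W\rangle-\sigma\mathcal E_g(\tau_Ns_G)\|W\|\ge\langle X,W\rangle-\sigma\max U-\sigma\tau_Ns_G\|h\|_\infty=u_D+o(1/\beta_D).$$

Lemma 4.3 now gives:

(P2) Every $\nu$ with $W_\nu=W$ satisfies (8) and (10) with the discriminator's parameters.

*Step 3: tight admissible $G$-pairs.* For these, (14) forces $\tau=1+o(1)$ and then $t'\ge-o(1)$. By Lemma 4.2, every $\mu$ with $M_\mu=M$ satisfies (8) for the caps of $g$. If the atoms of $\mu$ have overlaps at most $1/2$ in absolute value, each cap holds at most one of them. Decreasing rearrangement does not increase $\ell^1$ distances, so:

(P3) $\|M\|=(1+o(1))s_G$, and every finitely supported $\mu$ with $M_\mu=M$ and such overlaps satisfies $\sum_i|\mu_i-\pi_i(K_G)|=o(1)$.

Write $X+\sigma s_Gh=\lambda X'$ with $X'$ standard, and put

$$R=X+\sigma\|M\|h-X'=(\lambda-1)X'+(\tau-1)\sigma s_Gh .$$

Then $\|R\|_\infty=o(N^{-1/2})$, so tightness gives $\max(U-R)=u_D+o(1/\beta_D)$. By (12) and (11),

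$$\|U-R-X'\|\le\sigma\max g=(1+o(1))r_D .$$

Since $s_Dr_D=2/\beta_D$, Lemma 4.4 applies to $X'$, $U-R$ and $R$. It gives:

(P4) $U$ has at most $(1+o(1))K_D$ maximisers, and their overlaps are $o(1)$.

*Step 4: return to the equilibria.* Neither tightness nor (P1)–(P4) refers to $g$ or $h$. Fix $\epsilon>0$, and consider the tight pairs which violate one of these properties with $\epsilon$ in place of $o(1)$, allowing only finitely supported measures. Given $X$, this set is a countable union of semialgebraic sets, and hence of compact sets. By Steps 2 and 3, w.h.p. it contains no admissible pair. By (∗) and (15), the pairs arising from equilibria therefore satisfy (P1)–(P4), for finitely supported measures.

Properties (P1) and (P4) give finiteness of the supports, the overlap bounds and the upper bounds in (i). Properties (P2) and (P3) then give (ii) and (iii), where for the masses $\nu_i$ we again use that each cap holds at most one atom. Since $\sum_{i>(1-\epsilon)K}\pi_i(K)$ has a positive limit, (ii) implies the lower bounds in (i).

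Finally, $L^{(D)}=-V=-u_D+o(1/\beta_D)$ by (15), and $L^{(G)}=V-\langle X,W_\nu\rangle=-(2+o(1))/\beta_D$ by (10). This is (iv). ∎

## 6 Implications

### 6.1 Low-index critical points

Theorem 5.4 excludes equilibria in pure strategies. One might still look for *local* equilibria among the critical points of low index. The next lemma shows that these also disappear once the coupling is moderately strong. The uniform control of the spectral edge in its proof is taken from [Sub21].

**Lemma 6.1.** *Let $p,q\ge3$, fix $k\ge0$, and suppose that*

$$\sqrt{\kappa(1+\sigma^2)}\,E_\infty(p)+\sigma\sqrt{\kappa'}\,E_\infty(q)>\sqrt\kappa\,E_p .$$

*Then w.h.p. there is no point $(x,y)$ at which $\nabla_x^2L^{(D)}$ and $\nabla_y^2L^{(G)}$ both have at most $k$ negative eigenvalues.*

*Proof.* As in (3), at each point

$$\nabla_x^2L^{(D)}=\sqrt{p(p-1)(1+\sigma^2)}\,\Gamma-pL^{(D)}I,\qquad\nabla_y^2\ell^{(G)}=\sqrt{q(q-1)}\,\Gamma'-q\ell^{(G)}I,$$

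with GOE matrices $\Gamma$ and $\Gamma'$. Fix $\epsilon>0$. By [BG97], except with probability $e^{-cN^2}$, these have more than $k$ eigenvalues below $-(2-\epsilon)\sqrt{N_D}$ and $-(2-\epsilon)\sqrt{N_G}$ respectively. W.h.p. the eigenvalues are $N^C$-Lipschitz in $(x,y)$. A net of size $e^{O(N\log N)}$ therefore extends the statement to all points, with $2\epsilon$ in place of $\epsilon$.

At a point as in the lemma we would then have

$$-L^{(D)}\ge(1-\epsilon)E_\infty(p)\sqrt{(1+\sigma^2)N_D},\qquad-\ell^{(G)}\ge(1-\epsilon)E_\infty(q)\sqrt{N_G}.$$

But $-L^{(D)}-\sigma\ell^{(G)}=X(x)\le(E_p+o(1))\sqrt{N_D}$, which is a contradiction for small $\epsilon$. ∎

For $p=q=3$ and $\kappa=0.9$, the values used in the complexity plots of [Bas+21], we have $E_\infty(3)\approx1.633$ and $E_3\approx1.657$. The hypothesis then holds for all $\sigma\ge0.05$.

### 6.2 Hyperparameter effects

**The noise scale.** Both supports grow like $\sigma^2$. The discriminator's loss exceeds the minimum of $\ell^{(D)}$ by only about $(\log K_D)/\beta_D$, so mixing removes the generator's effect at leading order. The generator's loss is asymptotically $-2/\beta_D$, whatever the values of $\sigma$, $q$ and $N_G$. A stronger generator forces the discriminator to use more networks, but it gains nothing for itself.

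**The size ratio.** For fixed $N$, both supports are proportional to $\kappa(1-\kappa)$ and are largest for networks of equal size. Their ratio $K_G/K_D=c_qE_p/(c_pE_q)$ depends only on the depths. For $p=q=5$, the depths at which [Bas+21] compares the model with DCGAN, we have $E_5\approx1.888$ and $c_5\approx1.085$. This gives $K_D=K_G\approx2.10\,\sigma^2N_DN_G$.

**The depth.** The hypothesis $p\ge5$ cannot be dropped from Theorem 5.4. For $p=4$, averaging over rotations shows that every strategy has $\|W_\nu\|^2\ge3/(N_D(N_D+2))$. For $p=3$, part (iv) would give $\|W_\nu\|\ge\langle X,W_\nu\rangle/\|X\|=(E_3+o(1))/N_D$. Each bound contradicts part (iii) when $\sigma$ is large.

## 7 Conclusions and outlook

For depths at least five, we have determined the support sizes, the probabilities and the losses in every Nash equilibrium of the spin glass GAN. Each player uses an ensemble of order $N^2$ nearly orthogonal networks. The discriminator's ensemble can be read off from its loss on real data alone.

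We have not found the equilibria for depths three and four, where correlations between the minima contribute at leading order. Nor have we treated the field with covariance $(x\cdot x'+y\cdot y')^{p+q}$, which would require analogous information about mixed spin glasses. Our results also say nothing about training. It would be interesting to know which ensembles are selected when each player can reach only the minima accessible to efficient algorithms.
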